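# GLOBAL D.C. PROGRAMMING IN TWO ROUNDS OF FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider d.c. programs in $\mathbb R^n$ with Lipschitz convex data, a bounded feasible set and a Slater point. We show that two rounds of parallel function evaluations, the first at random points, always yield an $\varepsilon$-optimal solution together with a valid lower bound. For fixed $n$ the expected number of evaluations is $O(\varepsilon^{-n/2})$. No smoothness and no subgradients are needed. This order is optimal in the worst case even for fully sequential methods using subgradients, while a single round needs order $\varepsilon^{-n}$ evaluations. We determine the trade-off between the sizes of the two rounds up to a factor $C^n$. Without randomization, two rounds attain the optimal order up to a factor $\sqrt{\log(1/\varepsilon)}$, and this factor can be removed if and only if a question of Danzer and Rogers has a positive answer.*

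**Key words.** D.c. programming, global optimization, outer approximation, adaptivity, evaluation complexity, volume product.

## 1. INTRODUCTION

The classical methods for minimizing a difference of convex functions globally are sequential. The algorithm of Thoai [18], which builds on [9], combines conical division with outer approximation, and each division and each cut depends on the results of the preceding ones. The same holds for the prismatic algorithm [8]. Much effort goes into the rules that use this feedback, and the two rules preferred in [18] on numerical grounds come without a convergence proof.

In this article we ask how much feedback is needed at all. When cost is measured by the worst-case number of function evaluations, the answer is that it suffices to look at intermediate results once.

Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$, and consider the problem

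$$(P)\qquad v^*=\min\{f(x)-g(x):x\in F\},\qquad F=\{x\in F_0:h(x)\le0\},$$

where $F_0\subset B$ is a known compact convex set. We use the following assumption, which is a matter of scaling once a Slater point is available.

**(A)** The functions $f,g,h:\mathbb R^n\to\mathbb R$ are convex and are $1$-Lipschitz on $4B$. A point $x^0\in F_0$ and a number $\sigma\in(0,1]$ with $h(x^0)\le-\sigma$ are given.

An *evaluation* at a point of $4B$ returns the values of $f,g,h$ there. A *round* is a batch of evaluations whose points are all fixed before any of their results is seen. To *solve $(P)$ with accuracy* $\varepsilon\in(0,1]$ means to return $\hat x\in F$ and a number $\mu$ such that

$$\mu\le v^*\le f(\hat x)-g(\hat x)\le\mu+\varepsilon. \tag{1.1}$$

Throughout, $C$ denotes an absolute constant whose value may change from place to place. Our results are as follows.

a) After a first round of at most $N+9^n$ evaluations, $N$ of them at random points, a second round of expected size at most $(C/(\sigma\varepsilon))^n/N$ solves $(P)$. The answer is always correct. For a suitable $N$, the expected total is at most $(C/(\sigma\varepsilon))^{n/2}$ (Theorem 1).

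b) Already for $\sigma=1$, two rounds of sizes $N_1,N_2$ must satisfy $(N_1+1)(N_2+1)\ge(C\varepsilon)^{-n}$ in the worst case. No number of rounds brings the total below $(C\varepsilon)^{-n/2}$ (Theorem 2).

c) For fixed $n$ and $\sigma$, two deterministic rounds with $O(\varepsilon^{-n/2}\sqrt{\log(1/\varepsilon)})$ evaluations suffice. The logarithm can be removed if and only if a cube has, for every $m$, a set of $m$ points meeting all its convex subsets of relative volume greater than $K/m$, with $K$ independent of $m$ (Theorem 3).

The exponent $n/2$ is classical. It is the exponent of best polyhedral approximation (Dudley [6], Bronshtein and Ivanov [4]). Sequential methods for approximating nonsmooth convex functions and bodies were analysed by Sonnevend [17], Rote [15] and Kamenev [10]. Recently Pirani [13] bounded the number of steps of a sequential cutting plane method for d.c. programs with $C^2$ components by $O(\varepsilon^{-d/2})$, where $d\le n$ is an effective dimension. In these methods the number of adaptive steps grows as $\varepsilon\to0$. Likewise, since a cone is split into a bounded number of subcones, a partition into $\varepsilon^{-n/2}$ cones takes at least order $\log(1/\varepsilon)$ generations. For $n\ge2$ we know of no earlier method that reaches the optimal order for nonsmooth data in a bounded number of rounds. Work on the parallel complexity of convex minimization, such as [5], concerns a different regime, with batches of size polynomial in $n$.

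The proof measures what remains unknown after the first round by the $2n$-dimensional volume of the set of pairs (point, subgradient) compatible with the data. Random sampling reduces this volume to order $1/N$, and each point of the second round accounts for a part of it of order $\varepsilon^n$. Two tools are borrowed. Pairing a small convex region with its polar through the volume product is an idea used in polytope approximation by Arya, da Fonseca and Mount [1] and by Naszódi, Nazarov and Ryabogin [12], where the body is known in advance. The use of Macbeath regions for random convex hulls is due to Bárány and Larman [2].

Section 2 presents the algorithm, and Sections 3–5 treat its three operations. The upper bound is proved in Section 6. Section 7 contains the worst-case examples and the deterministic case.

## 2. A TWO-ROUND ALGORITHM FOR SOLVING PROBLEM $(P)$

Put

$$\psi(x)=f(x)+g(x)+h(x)+|x|^2,\qquad \Omega=4B.$$

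Let $X_0$ be a maximal subset of $\Omega$ that contains $0$ and has pairwise distances greater than $1$. Then $|X_0|\le9^n$ by comparison of volumes, and $\operatorname{conv}X_0\supset3B$ by comparison of support functions.

Suppose that $\psi$ has been evaluated on a finite set $X$ with $X_0\subset X\subset\Omega$. Let $\mathcal C$ be the set of all convex functions $\varphi:\mathbb R^n\to\mathbb R$ that agree with $\psi$ on $X$. Define

$$d(x,y)=\sup_{\varphi,\varphi'\in\mathcal C}\big\{(\varphi-\varphi')(x)-(\varphi-\varphi')(y)\big\}. \tag{2.1}$$

The function $d$ is symmetric and satisfies the triangle inequality. Once $\psi(y)$ becomes known, $\psi(x)$ is known within $d(x,y)$. The second round will therefore be a net for $d$.

By (A) we have $\psi\le\psi(0)+28$ on $\Omega$. Hence each $\varphi\in\mathcal C$ satisfies $\varphi\le\psi(0)+28$ on $3B$, and also $\varphi(x)\ge2\varphi(0)-\varphi(-x)\ge\psi(0)-28$ there. Consequently

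$$\partial\varphi(x)\subset56B,\qquad d(x,y)\le112\,|x-y|\qquad(\varphi\in\mathcal C,\ x,y\in2B). \tag{2.2}$$

For $\delta\in(0,1]$, let $G\subset B$ be a set of at most $(C/\delta)^n$ points such that every point of $B$ lies within distance $\delta/112$ of $G$.

**Algorithm 1.**

*Initialization.* Choose an integer $N\ge1$ and set $\delta\leftarrow\sigma\varepsilon/24$.

*Round 1.* Draw a set $X_1$ of $N$ independent uniform points of $\Omega$. Evaluate $f,g,h$ on $X\leftarrow X_0\cup X_1$.

*Selection.* Set $Y\leftarrow\{0\}$.

**for** each $x\in G$, in a fixed order, **do**

  **if** $d(x,y)>\delta$ for all $y\in Y$ **then** $Y\leftarrow Y\cup\{x\}$

**endfor**

*Round 2.* Evaluate $f,g,h$ on $Y\setminus\{0\}$.

*Bounding.* Compute $\mu$ and $\hat x$ from the values on $Z\leftarrow X\cup Y$, as described in Section 5.

The selection needs no evaluations. Indeed, numbers $t_a$, indexed by the points $a$ of a finite set, are the values of a finite convex function if and only if there are vectors $p_a$ with

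$$t_b\ge t_a+p_a\cdot(b-a)\quad\text{for all }a,b. \tag{2.3}$$

Thus $d(x,y)$ is found by maximizing and minimizing $t_x-t_y$ subject to (2.3) on $X\cup\{x,y\}$, with $t_a=\psi(a)$ for $a\in X$. These are two linear programs. By (2.3), the sets $R(\chi)$ and $U$ below also depend semialgebraically on the data, so all quantities that we integrate are measurable.

We use two published inequalities. For every convex body $K\subset\mathbb R^n$ (Rogers and Shephard [14]),

$$\operatorname{vol}(K-K)\le4^n\operatorname{vol}K. \tag{2.4}$$

For every convex body $K=-K$ with polar $K^\circ$,

$$\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge2^{-n}(\operatorname{vol}B)^2. \tag{2.5}$$

This is the inequality of Bourgain and Milman [3], with a constant due to Kuperberg [11].

## 3. THE FIRST ROUND

Let $\lambda$ be Lebesgue measure, scaled so that $\lambda(\Omega)=1$. For a strictly convex function $\chi:\mathbb R^n\to\mathbb R$, let $R(\chi)$ be the set of all $x\in\Omega$ that minimize some finite convex function agreeing with $\chi$ on $X$. These are the points that the values of $\chi$ on $X$ do not rule out as minimizers. Further, let

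$$\tau(X)=\sup\{\lambda(E):E\subset\Omega\text{ is convex and }E\cap X=\emptyset\}.$$

**Proposition 1.** *Let $\chi$ be a fixed strictly convex function.*

*a) If $X$ contains $N$ independent uniform points of $\Omega$, then $\mathbb E\,\lambda(R(\chi))\le C^n/N$.*

*b) For every finite $X\subset\Omega$ we have $\lambda(R(\chi))\le C^n\tau(X)$.*

*Proof.* The sets $\{\chi=c\}$ have measure zero. So for each $t\in(0,1]$ there is a convex set

$$S=S_t=\{x\in\Omega:\chi(x)\le c\}\quad\text{with}\quad\lambda(S)=t.$$

Put $D_t=\{2a-b:a,b\in S\}\supset S$. For any $a\in S$ we have $D_t\subset a+2(S-S)$, so (2.4) gives

$$\lambda(D_t)\le8^nt. \tag{3.1}$$

We shall use the following criterion:

$$x\in\Omega\setminus D_t,\quad z\in X,\quad 2z-x\in\operatorname{conv}(X\cap S)\quad\Longrightarrow\quad x\notin R(\chi). \tag{3.2}$$

To prove it, put $b=2z-x\in S$. Then $z\notin S$, since otherwise $x=2z-b\in D_t$. Hence $\chi(z)>c$. Suppose that a convex function $\varphi$ agrees with $\chi$ on $X$ and is minimal at $x$. Then $\varphi(x)\le\varphi(b)\le c$, and therefore $\chi(z)=\varphi((x+b)/2)\le c$, a contradiction.

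For $b\in S$, the Macbeath region $M(b)=S\cap(2b-S)$ is convex and symmetric about $b$. Fubini's theorem gives

$$\int_S\lambda(M(b))\,d\lambda(b)=2^{-n}t^2.$$

Since $\lambda(M(b))\le t$, the set $S^*=\{b\in S:\lambda(M(b))\ge2^{-n-1}t\}$ satisfies

$$\lambda(S^*)\ge2^{-n-1}t. \tag{3.3}$$

a) Fix $x\in\Omega\setminus D_t$ and put $m=\lceil4^{n+1}/t\rceil$. Consider a block of $n+2$ groups, each consisting of $m$ of the random points.

The set $(x+S^*)/2\subset\Omega$ has measure at least $2^{-2n-1}t$. The first group therefore meets it with probability at least $1/2$. Let $z$ be the first point of that group in this set, and let $b=2z-x\in S^*$.

Given $z$, each of the other $n+1$ groups meets $M(b)$ with probability at least $1/2$. If they all do, their first points in $M(b)$ are independent and uniform in $M(b)$. The convex hull of these $n+1$ points contains $b$ with probability at least $2^{-n}$. Indeed, their differences from $b$ are linearly dependent, so at least two of the $2^{n+1}$ ways of reflecting some of the points in $b$ put $b$ in the hull (cf. Wendel [19]).

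Thus one block fulfils the hypothesis of (3.2) with probability at least $4^{-n-1}$. There are $\lfloor N/((n+2)m)\rfloor$ independent blocks. With $a_n=2(n+2)16^{n+1}$ we obtain

$$\Pr\{x\in R(\chi)\}\le2e^{-Nt/a_n}\qquad(x\in\Omega\setminus D_t).$$

Let $t_j=\min\{1,ja_n/N\}$ for $j\ge1$. Classify the points of $\Omega$ by the first $j$ for which they belong to $D_{t_j}$; such a $j$ exists because $D_1\supset\Omega$. By (3.1),

$$\mathbb E\,\lambda(R(\chi))\le\sum_{j\ge1}8^n\,\frac{ja_n}{N}\cdot2e^{-(j-1)}\le\frac{6\cdot8^na_n}{N}.$$

b) Put $t=4^{n+1}\tau(X)>0$. We may assume $t\le1$, since otherwise the assertion is trivial. Let $H=\operatorname{conv}(X\cap S)$.

Suppose that some $b\in S^*$ is not in $H$. Then a halfspace with $b$ on its boundary misses $H$. Its intersection with $M(b)$ is a convex set that misses $X$ and has measure at least $2^{-n-2}t>\tau(X)$, which is impossible. Hence $S^*\subset H$.

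By (3.3), for every $x\in\Omega$ the convex set $(x+H)/2$ has measure at least $2^{-2n-1}t>\tau(X)$, so it contains a point of $X$. Now (3.2) gives $R(\chi)\subset D_t$, and (3.1) completes the proof. □

## 4. THE SECOND ROUND

For $x\in\mathbb R^n$ define

$$P(x)=\bigcup_{\varphi\in\mathcal C}\partial\varphi(x),\qquad U=\{(x,p):x\in2B,\ p\in P(x)\}\subset\mathbb R^{2n}.$$

Since $\mathcal C$ is convex, each $P(x)$ is convex.

Call an affine function $\ell$ *admissible* if $\ell\le\psi$ on $X$. Supporting affine functions of members of $\mathcal C$ are admissible, and so are convex combinations of admissible functions. Moreover,

$$\ell\text{ admissible and }\ell(x)\ge\varphi(x)\text{ for some }\varphi\in\mathcal C\quad\Longrightarrow\quad\nabla\ell\in P(x), \tag{4.1}$$

because $\max\{\varphi,\ell\}$ then belongs to $\mathcal C$ and is supported by $\ell$ at $x$.

The next proposition places a product of two convex sets inside $U$ near every point whose value is still uncertain.

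**Proposition 2.** *Let $x\in B$ satisfy $d(x,0)>\delta$. Put*

$$s(v)=\sup_{p\in P(x)}p\cdot v,\qquad V(x)=\{v:s(v)+s(-v)\le\delta/2\}.$$

*There is a vector $p_+$ such that every $v\in V(x)$ satisfies*

$$|v|\le1,\qquad d(x,x+v)\le\delta/2,\qquad P(x+v)\supset\tfrac12\big(p_++P(x)\big).$$

*Proof.* Since $0\in X$, there are $\varphi_+,\varphi_-\in\mathcal C$ with $\varphi_+(x)>\varphi_-(x)+\delta$. Let $\ell_+$ support $\varphi_+$ at $x$, and put $p_+=\nabla\ell_+\in P(x)$. Fix $v\in V(x)$ and let $y=x+v$. We first show that

$$-s(-v)\le\varphi(y)-\varphi(x)\le s(v)\qquad\text{for all }\varphi\in\mathcal C. \tag{4.2}$$

The left inequality follows from the subgradient inequality at $x$. Suppose that the right one fails for some $\varphi$. Put $t=\min\{\varphi(x),\varphi_-(x)\}$, and let $\ell$ support $\varphi$ at $y$.

If $\ell(x)\ge t$, then $\nabla\ell\in P(x)$ by (4.1). This gives $\varphi(y)=\ell(y)\le\ell(x)+s(v)\le\varphi(x)+s(v)$, contrary to our supposition. Hence $\ell(x)<t<\ell_+(x)$, and some convex combination $\ell'$ of $\ell$ and $\ell_+$ satisfies $\ell'(x)=t$. By (4.1) we have $\nabla\ell'\in P(x)$, so $\ell'(y)\le t+s(v)$. On the other hand,

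$$\ell(y)=\varphi(y)>t+s(v),\qquad \ell_+(y)>t+\delta-s(-v)>t+s(v).$$

This contradiction proves (4.2).

From (4.2) we get $d(x,y)\le s(v)+s(-v)\le\delta/2$. Applying (4.2) to $\psi$, with $v$ and with $-v$, we get

$$2|v|^2\le\psi(x+v)+\psi(x-v)-2\psi(x)\le\delta/2,$$

and so $|v|\le1$.

Finally, let $p\in P(x)$ be the slope of an affine function $\ell$ supporting some $\varphi\in\mathcal C$ at $x$. Let $\varphi'$ be one of $\varphi,\varphi_-$ with the smaller value at $x$. The function $\ell'=(\ell+\ell_+)/2$ is admissible, has its slope in $P(x)$, and satisfies $\ell'(x)>\varphi'(x)+\delta/2$. By (4.2),

$$\ell'(y)>\varphi'(x)+\delta/2-s(-v)\ge\varphi'(x)+s(v)\ge\varphi'(y).$$

Thus $(p+p_+)/2\in P(y)$ by (4.1). □

**Proposition 3.** *The selected set $Y$ satisfies*

$$|Y|-1\le\Big(\frac{32}{\delta}\Big)^n\frac{\operatorname{vol}U}{(\operatorname{vol}B)^2}.$$

*Proof.* Let $x\in Y\setminus\{0\}$ and $P=P(x)$. Then $d(x,0)>\delta$, and by Proposition 2 the set $U$ contains

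$$U_x=\big(x+V(x)\big)\times\tfrac12(p_++P).$$

Here $V(x)=(\delta/2)(P-P)^\circ$. The set $P$ is bounded by (2.2), and it has interior points because $V(x)$ is bounded. Applying (2.4) and (2.5) to the closures of $P$ and $P-P$, we find

$$\operatorname{vol}U_x=\Big(\frac\delta4\Big)^n\operatorname{vol}P\cdot\operatorname{vol}(P-P)^\circ\ge\Big(\frac{\delta}{32}\Big)^n(\operatorname{vol}B)^2.$$

Distinct points of $Y$ have $d$-distance greater than $\delta$, and $x+V(x)$ lies within $d$-distance $\delta/2$ of $x$. Hence the sets $U_x$ are pairwise disjoint. □

## 5. ESTIMATION OF BOUNDS

**Proposition 4.** *Every convex function $\tilde f:\mathbb R^n\to\mathbb R$ that agrees with $f$ on $Z=X\cup Y$ satisfies $|\tilde f-f|\le2\delta$ on $B$. The same holds for $g$ and $h$.*

*Proof.* Let $x\in B$. By the construction of $Y$, the choice of $G$ and (2.2), some $y\in Y$ has $d(x,y)\le2\delta$. Both $\psi$ and $\tilde f+g+h+|\cdot|^2$ belong to $\mathcal C$. Their difference is $f-\tilde f$, which vanishes at $y$. Now apply (2.1). □

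For each $z\in Z$, choose an affine function that equals $f$ at $z$ and does not exceed $f$ on $Z$. This is a feasible system of linear inequalities in $n$ unknowns. Let $\tilde f$ be the maximum of these $|Z|$ affine functions, and define $\tilde g,\tilde h$ in the same way. Compute an optimal solution $x^+$ of

$$\tilde v=\min\{\tilde f(x)-\tilde g(x):x\in F_0,\ \tilde h(x)\le2\delta\}. \tag{5.1}$$

Problem (5.1) splits into $|Z|$ independent convex programs, one for each affine piece of $\tilde g$. They are linear programs if $F_0$ is a polytope. Set

$$\mu=\tilde v-4\delta,\qquad \theta=4\delta/\sigma,\qquad\hat x=(1-\theta)x^++\theta x^0.$$

**Proposition 5.** *If $\delta=\sigma\varepsilon/24$, then $\hat x\in F$ and (1.1) holds.*

*Proof.* By Proposition 4, the feasible set of (5.1) contains $F$, and the two objective functions differ by at most $4\delta$ on $B$. Hence $\mu\le v^*$.

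Further, $h(x^+)\le4\delta$ and $\theta\le1$, so $h(\hat x)\le4\delta-\theta\sigma=0$. Since $f-g$ is $2$-Lipschitz and $|\hat x-x^+|\le2\theta$, we have

$$f(\hat x)-g(\hat x)\le\tilde v+4\delta+4\theta=\mu+8\delta+16\delta/\sigma\le\mu+\varepsilon.\qquad□$$

## 6. COMPLEXITY OF ALGORITHM 1

**Theorem 1.** *Under Assumption (A), Algorithm 1 solves $(P)$ with accuracy $\varepsilon$ for every outcome of its random choices. Its first round has at most $N+9^n$ evaluations, and the size $N_2$ of its second round satisfies*

$$\mathbb E\,N_2\le\frac1N\Big(\frac{C}{\sigma\varepsilon}\Big)^n. \tag{6.1}$$

*In particular, for $N=\lceil(\sigma\varepsilon)^{-n/2}\rceil$ the expected total number of evaluations is at most $(C/(\sigma\varepsilon))^{n/2}$.*

*If $X_1$ is replaced by any fixed finite subset of $\Omega$, the algorithm remains correct and*

$$N_2\le\tau(X_1)\Big(\frac{C}{\sigma\varepsilon}\Big)^n. \tag{6.2}$$

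*Proof.* Correctness is Proposition 5, which does not depend on the choice of $X_1$.

For $p\in\mathbb R^n$ put $\chi_p(x)=\psi(x)-p\cdot x$. This function is strictly convex and does not depend on $X$. If $(x,p)\in U$, then $x$ minimizes $\varphi(x)-p\cdot x$ for some $\varphi\in\mathcal C$, so $x\in R(\chi_p)$. Moreover $p\in56B$ by (2.2). Therefore

$$\operatorname{vol}U\le\operatorname{vol}\Omega\int_{56B}\lambda(R(\chi_p))\,dp.$$

By Proposition 1a) and Fubini's theorem,

$$\mathbb E\operatorname{vol}U\le224^n(\operatorname{vol}B)^2\,C^n/N.$$

Proposition 3 now gives

$$\mathbb E(|Y|-1)\le(C/\delta)^n/N, \tag{6.3}$$

which is (6.1). Using Proposition 1b) and $\tau(X)\le\tau(X_1)$ instead, we obtain (6.2). □

Proposition 4 and (6.3) hold for every $\delta\in(0,1]$ and do not use the Slater point. They therefore apply to the basic operation of the conical algorithm in [18], which intersects a ray with the boundary of a convex set and places a cut at the intersection point.

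**Corollary 1.** *Fix $n$ and $\rho\ge1$. Let $D\subset\mathbb R^{n+1}$ be a convex body lying between the balls of radii $1$ and $\rho$ about the origin. In two rounds one can intersect $\partial D$ with rays from the origin, of expected total number $O(\varepsilon^{-n/2})$, so that the following holds. If $D_-$ is the convex hull of the boundary points found, and $D_+$ is the intersection of arbitrary supporting halfspaces of $D$, one at each of these points, then*

$$D_-\subset D\subset D_+\subset(1+\varepsilon)D_-.$$

*Proof.* The gauge $\gamma$ of $D$ is convex and $1$-Lipschitz, and intersecting a ray with $\partial D$ amounts to evaluating $\gamma$ on that ray. For each facet of the cube $[-1,1]^{n+1}$, with centre $\pm e_i$, put

$$f(x)=\gamma(\pm e_i+\sqrt n\,x)/\sqrt n,\qquad x\in e_i^\perp\cong\mathbb R^n.$$

The facet corresponds to a subset of $B$. Perform the two rounds for all these functions simultaneously, with $g=h=0$, $\delta=\varepsilon/(6\rho\sqrt n)$ and $N=\lceil\delta^{-n/2}\rceil$. The expected number of rays is bounded by (6.3).

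The directions $\pm e_i$ are among those used, so the gauges $\gamma_\pm$ of $D_\pm$ are finite. They are convex and agree with $\gamma$ on all rays used. By Proposition 4, on the surface of the cube we have

$$|\gamma_\pm-\gamma|\le2\sqrt n\,\delta=\varepsilon/(3\rho)\le\varepsilon\gamma/3.$$

Hence $\gamma_-\le(1+\varepsilon)\gamma_+$. □

We add two remarks on the scope of Theorem 1.

a) The optimality proved below concerns evaluations. For fixed $n$ and $\sigma$, a polytope $F_0$ and the above choice of $N$, the remaining work consists of linear programs whose number and dimensions are polynomial in $1/\varepsilon$. We do not claim that this work is optimal.

b) The comparison with sequential methods is a worst-case comparison. Algorithm 1 deletes no part of the feasible set, so branch and bound can need far fewer evaluations on a favourable instance.

## 7. WORST-CASE EXAMPLES AND DETERMINISTIC METHODS

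In all examples $F_0=B$, $h\equiv-1$, $x^0=0$ and $\sigma=1$. The lower bounds hold even if an evaluation also returns the full subdifferentials of $f$ and $g$.

Each example compares a pair $(f,f)$, for which $v^*=0$, with a pair $(f,g)$, for which $v^*=-2\varepsilon$. No number $\mu$ satisfies (1.1) for both. So if an algorithm succeeds with probability at least $2/3$ on every instance, its two runs with the same random choices must receive different answers with probability at least $1/3$.

**Example 1.** For $a\in B$ let

$$f(x)=\tfrac18|x|^2,\qquad g_a(x)=\max\{f(x),\ f(x)-\tfrac18|x-a|^2+2\varepsilon\}.$$

The second function in the maximum is affine, so (A) holds. The pair $(f,g_a)$ has $v^*=-2\varepsilon$, and $g_a=f$ outside $a+4\sqrt\varepsilon B$.

**Example 2.** Let $\|\cdot\|$ be a norm, $a\in\mathbb R^n$ and $0<\eta\le r/128$. For $\|y-a\|\le r/8$ put

$$u_y(x)=\max\Big\{\|x-a\|-r,\ \frac{\|x-y\|}4-\frac r2\Big\},\qquad u_y^+(x)=\max\Big\{u_y(x),\ 2\eta-\frac r2\Big\}.$$

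Both functions are convex and $1$-Lipschitz for $\|\cdot\|$, and they have the following properties.

- Both equal $\|x-a\|-r$ when $\|x-a\|\ge r$.
- They coincide outside the ball $E_y=\{x:\|x-y\|\le8\eta\}$, which is contained in $\{x:\|x-a\|\le r\}$.
- We have $0\le u_y^+-u_y\le2\eta$, with $u_y(y)=-r/2$ and $u_y^+(y)=-r/2+2\eta$.
- There are at least $(r/(128\eta))^n$ choices of $y$ with pairwise disjoint balls $E_y$. To see this, take a maximal set with pairwise distances greater than $16\eta$ and compare volumes.

Part a) of the next theorem is the standard packing bound, included for completeness.

**Theorem 2.** *Suppose that a randomized algorithm solves every instance satisfying (A), with $F_0=B$ and $h\equiv-1$, with accuracy $\varepsilon$ and probability at least $2/3$.*

*a) If it makes at most $T$ evaluations, in any number of rounds, then $T\ge\frac13(64\varepsilon)^{-n/2}$.*

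*b) If it uses two rounds, of at most $N_1$ and $N_2$ evaluations, then*

$$(N_1+1)(N_2+1)\ge\tfrac1{36}(512\varepsilon)^{-n}.$$

*The case $N_2=0$ is that of a single round.*

*Proof.* a) There are at least $(8\sqrt\varepsilon)^{-n}$ points $a\in B$ whose balls $a+4\sqrt\varepsilon B$ are disjoint. Choose one of them uniformly. The runs on $(f,f)$ and $(f,g_a)$ from Example 1 differ only if the first run evaluates a point of the chosen ball. Hence $T(8\sqrt\varepsilon)^n\ge1/3$.

b) Define $r$ by $(4r)^{-n}=6(N_1+1)$. It suffices to prove that $N_2+1\ge\frac16(r/(128\varepsilon))^n$, and we may assume $\varepsilon\le r/128$.

Choose $a$ uniformly among at least $(4r)^{-n}$ points of $\frac12B$ whose balls $a+rB$ are disjoint. Then choose $y$ uniformly from the family in Example 2, with the Euclidean norm and $\eta=\varepsilon$. Note that $y\in B$. Compare the runs on $(u_y,u_y)$ and $(u_y,u_y^+)$.

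The first round meets $a+rB$ with probability at most $1/6$. If it does not, its answers are the same in both runs and do not depend on $y$. The same is then true of the points of the second round, and these meet $E_y$ with probability at most $N_2(128\varepsilon/r)^n$. If neither event occurs, the two runs coincide. Therefore

$$\tfrac16+N_2(128\varepsilon/r)^n\ge\tfrac13.\qquad□$$

An algorithm that is always correct can be stopped at three times its expected cost and then succeeds with probability at least $2/3$. Hence, for $\sigma=1$, both (6.1) and the bound on the total in Theorem 1 are sharp up to a factor $C^n$.

It remains to ask whether the first round has to be random. Consider the following statement.

**(DR)** There is a constant $K$, depending only on $n$, such that for every $m\ge1$ some set of at most $m$ points meets every convex subset of $[0,1]^n$ of volume greater than $K/m$.

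For $n=1$ this is obvious. For $n\ge2$ it is the question of Danzer and Rogers (see Solomon and Weiss [16]), which we do not decide. The statement is known to hold with $K\log(m+1)/m$ in place of $K/m$. This follows from the net theorem of Haussler and Welzl [7], applied to ellipsoids, because by John's theorem every convex body contains an ellipsoid with at least $n^{-n}$ times its volume.

**Theorem 3.** *Fix $n$ and $\sigma$.*

*a) A deterministic two-round algorithm solves all problems $(P)$ satisfying (A) with $O(\varepsilon^{-n/2}\sqrt{\log(1/\varepsilon)})$ evaluations as $\varepsilon\to0$.*

*b) Such an algorithm with $O(\varepsilon^{-n/2})$ evaluations exists if and only if (DR) holds.*

*Proof.* Scale the point sets just described to $[-4,4]^n$ and keep the points lying in $\Omega$. This gives sets $X_1$ of at most $N$ points with $\tau(X_1)=O(\log N/N)$, and with $\tau(X_1)=O(1/N)$ if (DR) holds. Part a) and the "if" part of b) follow from (6.2), with $N$ of the order asserted in each case.

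For the converse, suppose that (DR) fails and that a deterministic two-round algorithm uses at most $T=A\varepsilon^{-n/2}$ evaluations for all small $\varepsilon$. The positive constants $c_1,c_2,c_3$ below depend only on $n$. We fix a large $K$, carry out Steps 1 and 2, and only then let $\varepsilon$ be small.

*Step 1. Shapes of empty regions.* Since (DR) fails, there is an $m$ such that every set of at most $m$ points misses an ellipsoid in $[0,1]^n$ of volume at least $n^{-n}K/m$. The ellipsoids in the cube with at least this volume form a compact family. Hence there are finitely many matrices $L_1,\dots,L_k$ with

$$|\det L_i|\ge c_1K/m \tag{7.1}$$

such that each of these ellipsoids contains a translate of some $L_iB$ in its interior.

*Step 2. A pattern for each shape.* Let $L$ be one of these matrices and put $\|x\|=|L^{-1}x|$. Choose $\kappa>0$ with $\kappa\|x\|\le|x|/2$ for all $x$. Let $p_1,\dots,p_J$ be a maximal subset of $\frac12B$ with $|L^{\mathsf T}(p_i-p_j)|>2\kappa$ for $i\ne j$. Comparison of volumes gives

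$$J\ge|\det L|\,(4\kappa)^{-n}. \tag{7.2}$$

Choose $\alpha>0$ so large that all the points $w_j=\alpha^{-1}LL^{\mathsf T}p_j$ lie in $[-\frac12,\frac12]^n$. Let $\ell_j$ be the affine function tangent to $\frac\alpha2\|x\|^2$ at $w_j$. Its slope is $p_j$, and for $i\ne j$,

$$\ell_j(w_j)-\ell_i(w_j)=\frac\alpha2\|w_i-w_j\|^2>\kappa\|w_i-w_j\|.$$

Divide the cube into $\nu^n$ equal subcubes, and let $W_j$ be one that contains $w_j$. By continuity, for all large $\nu$,

$$\ell_j(y)>\ell_i(y)+\kappa\|y-x\|\qquad(y\in W_j,\ x\in W_i,\ i\ne j). \tag{7.3}$$

In particular the $W_j$ are disjoint. Fix one $\nu\ge2$ that serves all $k$ shapes. By translation and scaling, (7.3) carries over to any axis-parallel cube, with the same $\kappa$ and the same slopes $p_j$.

*Step 3. Finding the pattern.* Choose an integer $b$ with $(1-\nu^{-n})^b<1/(2k)$. Fix an axis-parallel cube $Q\subset B$ and divide it into $q^n$ small cubes of side $r$, where $q$ is the least multiple of $\nu^b$ with $q^n\ge2T/m$. For small $\varepsilon$ we have $q^n\le4T/m$, and so

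$$r^n\ge c_2m/T. \tag{7.4}$$

At least half of the small cubes have at most $m$ first-round points in their interior. By Step 1, each of them contains a translate of some $rL_iB$ that is free of first-round points. One matrix $L$ serves a fraction at least $1/(2k)$ of all small cubes. Call these cubes *marked*.

We claim that there is a cube in $Q$ each of whose $\nu^n$ subcubes contains a marked cube. Suppose not. Tile $Q$ with blocks of side $\nu^br$, and subdivide them $b$ times in succession into $\nu^n$ parts. In every subdivision at least one part contains no marked cube. The marked fraction is then at most $(1-\nu^{-n})^b$, a contradiction.

Place the pattern of Step 2 in such a cube. Each $W_j$ then contains a ball $\{x:\|x-a_j\|\le r\}$ without first-round points.

*Step 4. The instances.* Consider

$$\Phi(x)=\max_{1\le i\le J}\big\{\ell_i(x)+\kappa(\|x-a_i\|-r)\big\}.$$

Put $\eta=\varepsilon/\kappa$. By (7.4), $r$ is at least of order $\sqrt\varepsilon$, so $\eta\le r/128$ for small $\varepsilon$.

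Choose $j$, and choose $y$ as in Example 2 with $a=a_j$. Obtain $f$ and $g$ from $\Phi$ by replacing $\|x-a_j\|-r$ in the $j$-th term with $u_y$ and $u_y^+$, respectively. Both functions are convex and $1$-Lipschitz. By (7.3), the $j$-th term is the largest one at $y$. Hence the pair $(f,g)$ has $v^*=-2\kappa\eta=-2\varepsilon$.

For all choices of $j$ and $y$, both functions agree with $\Phi$ near every first-round point. The points of the second round are therefore the same for all these pairs $(f,f)$ and $(f,g)$. To distinguish the two members of each comparison, the second round must meet every ball $E_y$. By Example 2, (7.1), (7.2) and (7.4),

$$T\ge J\Big(\frac{\kappa r}{128\varepsilon}\Big)^n\ge\frac{|\det L|\,r^n}{(512\varepsilon)^n}\ge\frac{c_3K}{T\varepsilon^n}=\frac{c_3K}{A^2}\,T.$$

This is impossible for $K>A^2/c_3$. □
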